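\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\oR{\overline{\R}}
\def\ox{\bar x}
\def\ve{\varepsilon}
\def\emp{\emptyset}
\def\h{\hfill\square}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\lin}{lin}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
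{\large\bf Detecting Polyhedrality by a Single Convex Set\\ in Infinite Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} In locally convex topological vector (LCTV) spaces, the basic rules of convex calculus hold under a quasi-relative interior condition when one of the two objects involved is polyhedral. We ask whether a fixed convex set or function can fail these rules with all other generalized polyhedra. In every infinite-dimensional separable Fr\'echet space we construct a compact convex set $\Omega$ such that an infinite-dimensional generalized polyhedron meeting $\Omega$ satisfies the normal cone intersection rule with $\Omega$ if and only if it is a polyhedron meeting the quasi-relative interior of $\Omega$. The set $\Omega$ is a sublevel set of a convex function $g$ that plays the same role for the subdifferential and conjugate sum rules. In Banach spaces, for every feasible underdetermined linear system of infinite rank, only a meager set of linear perturbations of $g$ admit a Lagrange multiplier. We also show that nonseparable Fr\'echet spaces carry no such set or function.}

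\section{Introduction}

Polyhedral sets have a privileged position in convex analysis. Rockafellar \cite[Theorems~20.2 and 23.8]{r} showed that, in finite dimensions, the relative interior of a polyhedron can be replaced by the polyhedron itself in the hypotheses of the separation theorem and of the sum rule. Ng and Song \cite{ns} carried the separation theorem over to LCTV spaces by means of the \emph{quasi-relative interior} of Borwein and Lewis \cite{bl}. On this basis Cuong, Mordukhovich, Nam and Sandine \cite{cmns} proved that
\begin{equation}\label{intro}
N(\ox;P\cap\Omega)=N(\ox;P)+N(\ox;\Omega)\;\mbox{ for all }\;\ox\in P\cap\Omega
\end{equation}
whenever $\Omega$ is convex and $P$ is a polyhedron with $P\cap\qri(\Omega)\ne\emp$. They obtained the corresponding rules for subgradients, coderivatives and conjugates as well.

A polyhedron is described by finitely many linear constraints. Allowing infinitely many equations leads to the \emph{generalized polyhedra} of Bonnans and Shapiro \cite{bs}, and the theory does not extend to all of them. Gowda and Teboulle \cite{gt} showed that quasi-relative interior conditions alone do not guarantee Fenchel duality. Luan, Nam, Thieu and Yen \cite{lnty} showed that the Ng--Song theorem can fail for a subspace of infinite codimension, even if $\Omega$ is closed.

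Such examples produce one bad pair at a time. In applications, however, the set $\Omega$ or the cost function is given, and one looks for the constraint systems that suit it. For the familiar choices, such as positive cones and order intervals in $L^p$ or closed quadratic forms in Hilbert spaces, the calculus does hold with suitable subspaces of infinite dimension and infinite codimension; see Example~\ref{proj}. This leads us to ask: {\em Does every convex set have such nonpolyhedral partners, or is there one set $\Omega$ for which the sufficient condition of {\rm\cite{cmns}} is also necessary?}

We answer this question in all Fr\'echet spaces, and the answer is decided by separability. In an infinite-dimensional separable space we construct a compact convex set $\Omega$ such that, for every infinite-dimensional generalized polyhedron $P$ meeting $\Omega$,
\begin{equation*}
\eqref{intro}\mbox{ holds}\quad\Longleftrightarrow\quad P\mbox{ is a polyhedron and }P\cap\qri(\Omega)\ne\emp.
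\end{equation*}
The set $\Omega$ is chosen before $P$, and the equivalence applies to each $P$ as it stands, with no translation or perturbation. The result for functions goes further. One convex function $g$, whose domain is a dense subspace, violates the sum rule with {\em every} lower semicontinuous convex function whose domain meets $\dom(g)$, has infinite codimension, and is not a singleton. In a nonseparable space, on the other hand, every convex set and every convex function has nonpolyhedral partners.

The construction rests on an explicit smooth convex function on $\ell_2$ whose gradient maps every nondegenerate connected subset of a Hilbert cube onto a set of finite codimension. The closest constructions known to us are Read's renorming of $c_0$ \cite{read} and its extensions in \cite{klmw}. We take from Read the idea of adding a rapidly convergent series so that remote coordinates of the derivative record the early coordinates of the point. Those papers rule out best approximation from subspaces of finite codimension at least two, which corresponds by duality to finite-dimensional sets $P$. To reach infinite-dimensional $P$, we use lacunary oscillations whose amplitudes are ordered lexicographically.

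The paper has the following structure. Section~2 fixes the notation and recalls the results of \cite{cmns} that we need. Section~3 contains the construction. Sections~4, 5 and 6 treat normal cones, subdifferentials, and duality, respectively. Section~7 shows that separability is necessary.

\section{Preliminaries}

All LCTV spaces are real and Hausdorff, and we follow the standard notation of convex analysis; see \cite{z}. Thus $X^*$ is the topological dual of $X$, $\oR:=(-\infty,\infty]$, and $f^*$ and $\partial f$ are the conjugate and the subdifferential of $f\colon X\to\oR$. The indicator function of a convex set $\Omega$ is $\delta_\Omega$, its support function is $\sigma_\Omega:=\delta_\Omega^*$, and its normal cone at $\ox$ is $N(\ox;\Omega):=\partial\delta_\Omega(\ox)$. We write l.s.c.\ for lower semicontinuous, and put
\begin{equation*}
\qri(\Omega):=\big\{x\in\Omega\;\big|\;\overline{\cone(\Omega-x)}\mbox{ is a linear subspace}\big\}.
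\end{equation*}

A {\em polyhedron} is the solution set of finitely many continuous linear inequalities. A {\em generalized polyhedron} is the intersection of a polyhedron and a closed affine subspace. A function is {\em (generalized) polyhedral} if its epigraph is a (generalized) polyhedron. The dimension of a nonempty convex set $P$ is that of its affine hull. Its {\em codimension} and {\em lineality space} are
\begin{equation*}
\codim(P):=\dim(P-P)^\perp\;\mbox{ and }\;\lin(P):=\{v\in X\;|\;P+\R v=P\},
\end{equation*}
where $(P-P)^\perp$ consists of all $x^*\in X^*$ that are constant on $P$.

\begin{Lemma}\label{gp} Let $P$ be a nonempty generalized polyhedron, and let $f$ be a proper generalized polyhedral function.
\begin{enumerate}
\item $P$ is a polyhedron if and only if $\codim(P)<\infty$.
\item $f$ is polyhedral if and only if $\codim(\dom(f))<\infty$.
\item If $P$ is infinite-dimensional, then so is $\lin(P)$.
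\end{enumerate}
\end{Lemma}
{\bf Proof.} Write $P=\{x\in a+L\;|\;\la x_i^*,x\ra\le\alpha_i,\ i=1,\ldots,m\}$ with a closed linear subspace $L$. Then $\lin(P)$ contains $L\cap\bigcap_i\ker(x_i^*)$. This gives (c) and, with $L=X$, the ``only if'' part of (a). If $\codim(P)<\infty$, then $L^\perp\subset(P-P)^\perp$ is finite-dimensional, so $a+L$ is defined by finitely many equations. This proves (a). Assertion (b) follows from (a) since $\epi(f)$ and $\dom(f)$ have the same codimension. $\h$

Given proper convex functions $f,g\colon X\to\oR$ whose domains meet, we consider the {\em subdifferential sum rule}
\begin{equation}\label{ssr}
\partial(f+g)(\ox)=\partial f(\ox)+\partial g(\ox)\;\mbox{ for all }\;\ox\in\dom(f)\cap\dom(g)
\end{equation}
and the {\em exact conjugate sum rule}
\begin{equation}\label{csr}
(f+g)^*(x^*)=\min\big\{f^*(x_1^*)+g^*(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}\;\mbox{ for all }\;x^*\in X^*.
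\end{equation}
The inclusion ``$\supset$'' in \eqref{ssr} and the inequality $(f+g)^*(x_1^*+x_2^*)\le f^*(x_1^*)+g^*(x_2^*)$ always hold. Furthermore, \eqref{csr} implies \eqref{ssr}. Indeed, let $x^*=x_1^*+x_2^*\in\partial(f+g)(\ox)$ and $(f+g)^*(x^*)=f^*(x_1^*)+g^*(x_2^*)$. Then
\begin{equation}\label{fy}
\big[f(\ox)+f^*(x_1^*)-\la x_1^*,\ox\ra\big]+\big[g(\ox)+g^*(x_2^*)-\la x_2^*,\ox\ra\big]=0.
\end{equation}
Both brackets are nonnegative, so $x_1^*\in\partial f(\ox)$ and $x_2^*\in\partial g(\ox)$. For $f=\delta_P$ and $g=\delta_\Omega$, rule \eqref{ssr} becomes \eqref{intro}, and \eqref{csr} becomes
\begin{equation}\label{sfr}
\sigma_{P\cap\Omega}(x^*)=\min\big\{\sigma_P(x_1^*)+\sigma_\Omega(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}\;\mbox{ for all }\;x^*\in X^*.
\end{equation}

The sufficiency parts of our equivalences come from the following result; see \cite[Theorems~4.1, 6.1, 6.3 and Corollary~5.3]{cmns}.

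\begin{Theorem}{\bf(polyhedral calculus).}\label{poly} Let $f$ and $g$ be proper convex functions on an LCTV space. If $f$ is polyhedral and $\dom(f)\cap\qri(\dom(g))\ne\emp$, then \eqref{ssr} and \eqref{csr} hold. In particular, \eqref{intro} and \eqref{sfr} hold if $\Omega$ is convex and $P$ is a polyhedron meeting $\qri(\Omega)$.
\end{Theorem}

We are interested in the objects for which polyhedrality cannot be relaxed in this theorem.

\begin{Definition}\label{detect} Let $X$ be an infinite-dimensional LCTV space.
\begin{enumerate}
\item A nonempty convex set $\Omega\subset X$ {\sc detects polyhedrality} if every infinite-dimensional generalized polyhedron $P$ that meets $\Omega$ and satisfies \eqref{intro} is a polyhedron.
\item A proper convex function $g\colon X\to\oR$ {\sc detects polyhedrality} if every generalized polyhedral function $f$ that satisfies \eqref{ssr}, and whose domain meets $\dom(g)$ and is not a singleton, is polyhedral.
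\end{enumerate}
\end{Definition}

Small sets must be excluded here for trivial reasons. Rule \eqref{intro} holds for every polytope $P\subset\Omega$, and \eqref{ssr} holds for $f=\delta_{\{\ox\}}$ whenever $\partial g(\ox)\ne\emp$. The usual sets and functions of infinite-dimensional optimization do not detect polyhedrality, for the following reason.

\begin{Example}\label{proj}{\rm Let $g$ be proper and convex, and let $E\colon X\to X$ be a continuous linear projection with range $L$ such that $g\circ E\le g$. For every $x^*\in X^*$ we have $x^*-E^*x^*\in L^\perp$ and
\begin{equation*}
g^*(E^*x^*)\le\sup_{x\in X}\big\{\la x^*,Ex\ra-g(Ex)\big\}=(\delta_L+g)^*(x^*).
\end{equation*}
Hence \eqref{csr} holds for $f=\delta_L$. In $L^p[0,1]$, take for $E$ the multiplication by the characteristic function of $[0,1/2]$. This covers the positive cone, the order intervals containing $0$, and the convex integral functionals whose integrands are nonnegative and vanish at $0$. For a densely defined closed nonnegative quadratic form on an infinite-dimensional Hilbert space, the spectral theorem provides an orthogonal projection $E$ with $g\circ E\le g$ whose range and kernel are infinite-dimensional.}
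\end{Example}

Our construction works in every LCTV space $X$ with the following property:
\begin{equation}\label{H}
\mbox{there is a continuous linear injection }S\colon\ell_2\to X\mbox{ with dense range.}
\end{equation}

\begin{Lemma}\label{emb} Every infinite-dimensional separable Fr\'echet space satisfies \eqref{H}.
\end{Lemma}
{\bf Proof.} Let $p_1\le p_2\le\cdots$ be seminorms generating the topology, and let $\{x_n\}$ be a dense sequence. Choose $t_n>0$ with $p_n(t_nx_n)\le2^{-n}$. Then $S_0y:=\sum_ny_nt_nx_n$ defines a continuous linear mapping $S_0\colon\ell_2\to X$ with dense range. The orthogonal complement of $\ker(S_0)$ is infinite-dimensional, hence isometric to $\ell_2$, and we restrict $S_0$ to it. $\h$

\section{A Rigid Gradient Mapping}

In this section we construct the set and the function studied in Sections~4--6. Put $\ve_n:=16^{-n}$ and $\lambda_n:=\ve_n^{\,n}$ for $n\in\N=\{1,2,\ldots\}$, and define $\Psi\colon\ell_2\to\R$ by
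\begin{equation}\label{Psi}
\Psi(u):=\frac12\|u\|^2+\sum_{n=2}^\infty\sum_{k=1}^{n-1}\ve_n^{\,k}\sin(u_n)\sin(2^nu_k).
\end{equation}
The superscripts on $\ve_n$ are exponents.

\begin{Lemma}\label{smooth} The function $\Psi$ is even, convex, and twice continuously differentiable, with $\frac13\|u\|^2\le\Psi(u)\le\frac23\|u\|^2$. Its gradient $J:=\nabla\Psi$ is a homeomorphism of $\ell_2$. The conjugate $\Phi:=\Psi^*$ is even and continuously differentiable with $\nabla\Phi=J^{-1}$, the function $\Phi-\frac38\|\cdot\|^2$ is convex, and $\frac38\|y\|^2\le\Phi(y)\le\frac34\|y\|^2$.
\end{Lemma}
{\bf Proof.} For $k<n$, the function $r(u):=\sin(u_n)\sin(2^nu_k)$ is even and vanishes at the origin together with its gradient. It also satisfies
\begin{equation*}
\big|\la\nabla^2r(u)v,v\ra\big|\le\big(|v_n|+2^n|v_k|\big)^2\le(1+4^n)\|v\|^2.
\end{equation*}
Since
\begin{equation*}
\sum_{n=2}^\infty(1+4^n)\sum_{k=1}^{n-1}\ve_n^{\,k}\le\sum_{n=2}^\infty(2\cdot4^n)(2\cdot16^{-n})=\frac13,
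\end{equation*}
the double series in \eqref{Psi} can be differentiated twice term by term, and $\frac23I\le\nabla^2\Psi\le\frac43I$. This yields the convexity of $\Psi$ and its bounds. The mapping $J-I$ is a contraction, so $J$ is a homeomorphism. The assertions on $\Phi$ follow by conjugation. In particular, the conjugate of a convex function with $\frac43$-Lipschitz gradient is strongly convex with modulus $\frac34$. $\h$

Consider the Hilbert cubes
\begin{equation*}
Q_C:=\big\{u\in\ell_2\;\big|\;|u_n|\le C\lambda_n\mbox{ for all }n\in\N\big\},\quad C\in\N.
\end{equation*}
On each of them the $n$th coordinate $J_n$ of $J$ has an expansion in powers of $\ve_n$.

\begin{Lemma}\label{expansion} For all $u\in Q_C$ and $1\le k<n$ we have
\begin{equation}\label{exp}
\Big|J_n(u)-\sum_{j=1}^k\ve_n^{\,j}\sin(2^nu_j)\Big|\le(3C+2)\,\ve_n^{\,k+1}.
\end{equation}
\end{Lemma}
{\bf Proof.} Differentiating \eqref{Psi} gives
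\begin{equation*}
J_n(u)=u_n+\cos(u_n)\sum_{j<n}\ve_n^{\,j}\sin(2^nu_j)+\sum_{m>n}2^m\ve_m^{\,n}\sin(u_m)\cos(2^mu_n).
\end{equation*}
The first term is at most $C\lambda_n$ in absolute value. So is the last sum, because $2^m\ve_m^{\,n}\le8^{-m}$ and $|\sin(u_m)|\le C\lambda_m\le C\lambda_n$. Replacing $\cos(u_n)$ by $1$ changes the middle term by at most $C\lambda_n$, because $|1-\cos(u_n)|\le|u_n|$ and $\sum_{j\ge1}\ve_n^{\,j}\le1$. Dropping the summands with $j>k$ then changes it by at most $2\ve_n^{\,k+1}$. It remains to note that $\lambda_n=\ve_n^{\,n}\le\ve_n^{\,k+1}$. $\h$

All the necessity results below rest on the next theorem.

\begin{Theorem}{\bf(rigidity).}\label{rigid} If $\Gamma\subset Q_C$ is connected and has more than one point, then the linear space
\begin{equation*}
V:=\big\{c\in\ell_2\;\big|\;\la c,J(\cdot)\ra\mbox{ is constant on }\Gamma\big\}
\end{equation*}
is finite-dimensional.
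\end{Theorem}
{\bf Proof.} Let $k$ be the least index such that the coordinate $u_k$ is not constant on $\Gamma$. By connectedness, $I:=\{u_k\;|\;u\in\Gamma\}$ is an interval of positive length. Choose $m>k$ so large that $I$ contains a closed interval of length $2\pi/2^m$ and
\begin{equation*}
\eta:=(3C+2)\sum_{n\ge m}\ve_n<\frac12.
\end{equation*}
We show that any $c\in V$ with $c_1=\cdots=c_{m-1}=0$ is zero, which yields $\dim V<m$.

Fix such a vector $c$ and define
\begin{equation*}
b_n:=c_n\ve_n^{\,k},\qquad\beta:=\sup_n|b_n|,\qquad s(t):=\sum_{n\ge m}b_n\sin(2^nt).
\end{equation*}
The last series converges absolutely and uniformly on $\R$. Multiplying \eqref{exp} by $|c_n|$ and summing over $n\ge m$, we get
\begin{equation*}
\Big|\la c,J(u)\ra-\sum_{n\ge m}\sum_{j<k}c_n\ve_n^{\,j}\sin(2^nu_j)-s(u_k)\Big|\le(3C+2)\sum_{n\ge m}|b_n|\ve_n\le\eta\beta
\end{equation*}
for all $u\in\Gamma$. The first term on the left is constant on $\Gamma$ since $c\in V$, and the second is constant by the choice of $k$. Hence there is $\gamma\in\R$ with $|s(t)-\gamma|\le\eta\beta$ for all $t\in I$. As $s$ has period $2\pi/2^m$, this estimate holds on all of $\R$. Therefore
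\begin{equation*}
|b_n|=\frac1\pi\Big|\int_0^{2\pi}\big(s(t)-\gamma\big)\sin(2^nt)\,dt\Big|\le2\eta\beta\;\mbox{ for all }\;n\ge m.
\end{equation*}
Thus $\beta\le2\eta\beta$ with $2\eta<1$, and so $\beta=0$ and $c=0$. $\h$

From here to the end of Section~6, $X$ is an LCTV space satisfying \eqref{H}. Let $D\colon\ell_2\to\ell_2$ be the compact diagonal operator $Dy:=(\lambda_ny_n)$, and let $T:=SD$. Then $T$ is injective, has dense range, and maps closed bounded convex sets onto compact sets. Its adjoint $T^*=DS^*\colon X^*\to\ell_2$ is injective and satisfies
\begin{equation}\label{cube}
T^*(X^*)\subset\bigcup_{C\in\N}Q_C.
\end{equation}
Now we define
\begin{equation}\label{gO}
g(x):=\begin{cases}\Phi(y)&\mbox{if }x=Ty,\ y\in\ell_2,\\ \infty&\mbox{if }x\notin T(\ell_2),\end{cases}\qquad\Omega:=\{x\in X\;|\;g(x)\le1\}.
\end{equation}

\begin{Proposition}\label{basic} The function $g$ and the set $\Omega$ in \eqref{gO} have the following properties.
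\begin{enumerate}
\item $g$ is even, convex and l.s.c., its sublevel sets are compact, and $g^*=\Psi\circ T^*$. Its domain is a dense linear subspace, so $\qri(\dom(g))=\dom(g)$.
\item $x^*\in\partial g(Ty)$ if and only if $T^*x^*=J^{-1}(y)$. In particular, $\partial g(x)$ has at most one element for each $x\in X$.
\item If $g(x)<1$, then $x\in\qri(\Omega)$.
\item If $x\in\Omega$ and $N(x;\Omega)\ne\{0\}$, then $g(x)=1$, $\partial g(x)\ne\emp$, and $N(x;\Omega)$ is a ray.
\end{enumerate}
\end{Proposition}
{\bf Proof.} The sublevel sets of $g$ are the images under $T$ of those of $\Phi$. They are therefore compact, and $g$ is l.s.c. The rest of (a) is immediate. By definition, $x^*\in\partial g(Ty)$ means that $T^*x^*\in\partial\Phi(y)=\{J^{-1}(y)\}$. Together with the injectivity of $T^*$, this gives (b).

Let $B:=\{y\in\ell_2\;|\;\Phi(y)\le1\}$ and $x=Ty$ with $y\in B$. If $\Phi(y)<1$, then $y$ is interior to $B$, so $\cone(\Omega-x)=T(\ell_2)$. This proves (c). Next, $x^*\in N(x;\Omega)$ if and only if $T^*x^*\in N(y;B)$. The cone $N(y;B)$ equals $\{0\}$ when $\Phi(y)<1$, and it is the ray generated by $J^{-1}(y)$ when $\Phi(y)=1$. Hence a nonzero $x^*\in N(x;\Omega)$ can exist only if $g(x)=1$, and then $T^*x^*=tJ^{-1}(y)$ for some $t>0$. By (b), $x^*/t$ is the unique element of $\partial g(x)$. This proves (d). $\h$

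In terms of $g$, the rigidity theorem takes the following form.

\begin{Proposition}\label{path} Let $P\subset X$ be a convex set of infinite codimension, and let $y\colon[0,1]\to\ell_2$ be continuous. If $Ty(t)\in P$ and $\partial g(Ty(t))\ne\emp$ for all $t\in[0,1]$, then $y$ is constant.
\end{Proposition}
{\bf Proof.} Put $u(t):=J^{-1}(y(t))$. The space $T^*\big((P-P)^\perp\big)$ is infinite-dimensional since $T^*$ is injective. For each of its elements $c=T^*x^*$, the function $\la c,J(u(t))\ra=\la x^*,Ty(t)\ra$ is constant on $[0,1]$.

By Proposition~\ref{basic}(b) and \eqref{cube}, the compact set $u([0,1])$ is covered by the closed sets $Q_C$, $C\in\N$. The Baire theorem provides a nonempty relatively open set $U\subset u([0,1])$ that lies in a single $Q_C$. Let $I$ be a connected component of $u^{-1}(U)$. It is open in $[0,1]$. Theorem~\ref{rigid} with $\Gamma:=u(I)$ shows that $u$ is constant on $I$, and hence on its closure $\overline I$. Thus $\overline I\subset u^{-1}(U)$, which forces $\overline I=I$. We conclude that $I=[0,1]$, so $u$ and $y$ are constant. $\h$

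\section{Converse to the Polyhedral Intersection Rule}

We begin with necessary conditions that apply to closed convex sets $P$ with no polyhedral structure.

\begin{Theorem}\label{nec} Let $\Omega$ be given by \eqref{gO}, and let $P\subset X$ be a closed convex set with $P\cap\Omega\ne\emp$ and $\dim\lin(P)\ge2$. If the intersection rule \eqref{intro} holds, then $P\cap\qri(\Omega)\ne\emp$ and $\codim(P)<\infty$.
\end{Theorem}
{\bf Proof.} Let $\Lambda:=\lin(P)$. Choose $a^*,b^*\in X^*$ whose restrictions to $\Lambda$ are linearly independent, and put
\begin{equation*}
x_t^*:=\cos(\pi t)\,a^*+\sin(\pi t)\,b^*,\quad t\in[0,1].
\end{equation*}
The set $B_0:=T^{-1}(P\cap\Omega)$ is nonempty, closed, bounded and convex in $\ell_2$, so $\la T^*x_t^*,\cdot\ra$ attains its maximum on it. If $y$ is a maximizer, then $x_t^*\in N(Ty;P\cap\Omega)$. Since all normals to $P$ vanish on $\Lambda$, rule \eqref{intro} yields
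\begin{equation}\label{wt}
w_t^*\in N(Ty;\Omega)\;\mbox{ with }\;w_t^*|_\Lambda=x_t^*|_\Lambda\ne0.
\end{equation}
Proposition~\ref{basic}(d) shows that $\Phi(y)=1$ and $\partial g(Ty)\ne\emp$. The maximizers thus form a convex set on which the strictly convex function $\Phi$ is constant. Hence there is only one of them, and we denote it by $y(t)$.

Let us check that $y(\cdot)$ is continuous. If $t_j\to t$, then $T^*x^*_{t_j}\to T^*x^*_t$ in norm, so every weak cluster point of $\{y(t_j)\}$ maximizes $\la T^*x_t^*,\cdot\ra$ on $B_0$. Therefore $y(t_j)\to y(t)$ weakly. The strong convexity of $\Phi$ gives
\begin{equation*}
0=\Phi(y(t_j))-\Phi(y(t))\ge\big\la\nabla\Phi(y(t)),y(t_j)-y(t)\big\ra+\tfrac38\|y(t_j)-y(t)\|^2,
\end{equation*}
so the convergence holds in norm.

Next, $y(0)\ne y(1)$. Otherwise the functionals $w_0^*$ and $w_1^*$ from \eqref{wt} would lie on one ray by Proposition~\ref{basic}(d), whereas their restrictions to $\Lambda$ are opposite and nonzero. The midpoint $\ox$ of $Ty(0)$ and $Ty(1)$ therefore belongs to $P$ and satisfies $g(\ox)<1$. By Proposition~\ref{basic}(c) it lies in $P\cap\qri(\Omega)$. Finally, the path $y(\cdot)$ is not constant, and so $\codim(P)<\infty$ by Proposition~\ref{path}. $\h$

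Consequently, both hypotheses of Theorem~\ref{poly} are necessary for our set.

\begin{Theorem}{\bf(a compact set that detects polyhedrality).}\label{set} Let $\Omega$ be the compact convex set \eqref{gO}, and let $P$ be a generalized polyhedron meeting $\Omega$. Suppose that $P$ is infinite-dimensional or, more generally, that $\dim\lin(P)\ge2$. Then the following are equivalent:
\begin{enumerate}
\item $P$ is a polyhedron and $P\cap\qri(\Omega)\ne\emp$.
\item The support function rule \eqref{sfr} holds.
\item The normal cone intersection rule \eqref{intro} holds.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Theorem~\ref{poly} gives (a)$\Rightarrow$(b), and \eqref{fy} gives (b)$\Rightarrow$(c). The implication (c)$\Rightarrow$(a) follows from Theorem~\ref{nec} and Lemma~\ref{gp}. $\h$

\begin{Remark}{\rm The bound $\dim\lin(P)\ge2$ cannot be lowered. Let $w^*\ne0$ attain its maximum over $\Omega$ at $x$, so that $\la w^*,x\ra>0$, and let $P:=\R x$. Then $P\cap\Omega=[-x,x]$. The normal cone to this segment is $P^\perp\pm\R_+w^*$ at $\pm x$ and $P^\perp$ elsewhere. Thus \eqref{intro} holds for the line $P$.}
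\end{Remark}

The theorem has a conic version, which concerns the extension of positive functionals.

\begin{Corollary}\label{conic} Consider the closed convex cone $K:=\cone(\Omega\times\{1\})$ in $X\times\R$. Let $L\subset X\times\R$ be a closed linear subspace with $\dim L\ge3$ and $L\cap\qri(K)\ne\emp$. Then $L$ has finite codimension if and only if every continuous linear functional on $L$ that is nonnegative on $L\cap K$ has a continuous linear extension to $X\times\R$ that is nonnegative on $K$.
\end{Corollary}
{\bf Proof.} If $L$ has finite codimension, then Theorem~\ref{poly} gives $N(0;L\cap K)=L^\perp+N(0;K)$. By the Hahn--Banach theorem, this is the stated extension property.

Conversely, assume this property. Since $0\notin\qri(K)$, the set $P:=\{x\;|\;(x,1)\in L\}$ meets $\Omega$. It is a closed affine subspace of dimension at least two. Given $\ox\in P\cap\Omega$ and $x^*\in N(\ox;P\cap\Omega)$, the functional $(x,t)\mapsto\la x^*,t\ox-x\ra$ is nonnegative on $L\cap K$. It therefore agrees on $L$ with a functional $(x,t)\mapsto t\beta-\la w^*,x\ra$, where $w^*\in X^*$, that is nonnegative on $K$. Evaluating at $(\ox,1)$ gives $\beta=\la w^*,\ox\ra$. Thus $w^*\in N(\ox;\Omega)$, while $x^*-w^*$ is constant on $P$. This verifies \eqref{intro}. By Theorem~\ref{nec}, $P$ has finite codimension, and hence so does $L$. $\h$

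\section{Subdifferential Calculus Forcing Polyhedrality}

For functions no assumption on the lineality space is needed. In this section and the next, $g$ is given by \eqref{gO}, and $f\colon X\to\oR$ is an l.s.c.\ convex function satisfying
\begin{equation}\label{qc}
\dom(f)\cap\qri(\dom(g))\ne\emp.
\end{equation}
By Proposition~\ref{basic}(a), condition \eqref{qc} only says that the two domains meet. We compare the range of $\partial(f+g)$ with the set
\begin{equation*}
G_f:=\bigcup_{x\in X}\big(\partial f(x)+\partial g(x)\big).
\end{equation*}

\begin{Lemma}\label{sol} For every $x^*\in X^*$ there is a unique $x\in X$ with $x^*\in\partial(f+g)(x)$. It has the form $x=Ty_f(x^*)$, where $y_f\colon X^*\to\ell_2$ satisfies
\begin{equation}\label{lip}
\|y_f(x_1^*)-y_f(x_2^*)\|\le\tfrac43\|T^*(x_1^*-x_2^*)\|\;\mbox{ for all }\;x_1^*,x_2^*\in X^*.
\end{equation}
Moreover, $x^*\in G_f$ if and only if $x^*\in\partial f(x)+\partial g(x)$ at this point $x$.
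\end{Lemma}
{\bf Proof.} The function $\varphi:=f\circ T+\Phi$ is proper, l.s.c., and strongly convex with modulus $\frac34$ on $\ell_2$. Hence $(\partial\varphi)^{-1}$ is single-valued, everywhere defined, and $\frac43$-Lipschitz. Since $\dom(f+g)\subset T(\ell_2)$, the inclusion $x^*\in\partial(f+g)(x)$ means that $x=Ty$ with $T^*x^*\in\partial\varphi(y)$. Thus we can take $y_f:=(\partial\varphi)^{-1}\circ T^*$. The last assertion follows from the uniqueness of $x$ and the inclusion $\partial f+\partial g\subset\partial(f+g)$. $\h$

\begin{Theorem}{\bf(failure of the sum rule in infinite codimension).}\label{fun} Let $f$ be an l.s.c.\ convex function satisfying \eqref{qc}. If $\dom(f)$ has infinite codimension and is not a singleton, then $G_f\ne X^*$, and the sum rule \eqref{ssr} fails.
\end{Theorem}
{\bf Proof.} Suppose that $G_f=X^*$. Fix $x^*\in X^*$ and put $y(t):=y_f(tx^*)$ for $t\in[0,1]$. By Lemma~\ref{sol}, this path is continuous, $Ty(t)\in\dom(f)$, and $\partial g(Ty(t))\ne\emp$ for all $t$. Proposition~\ref{path} shows that it is constant. Hence $Ty_f(x^*)=Ty_f(0)=:\ox$ for every $x^*\in X^*$, and so
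\begin{equation*}
X^*=\partial f(\ox)+\partial g(\ox).
\end{equation*}
Since $\partial g(\ox)$ has at most one element, it follows that $\partial f(\ox)=X^*$. This forces $\dom(f)=\{\ox\}$, a contradiction. Thus $G_f\ne X^*$. On the other hand, \eqref{ssr} would give $G_f=X^*$ by Lemma~\ref{sol}. $\h$

\begin{Corollary}{\bf(a function that detects polyhedrality).}\label{funiff} Let $f$ be a generalized polyhedral function that satisfies \eqref{qc} and whose domain is not a singleton. Then the following are equivalent:
\begin{enumerate}
\item $f$ is polyhedral.
\item The exact conjugate sum rule \eqref{csr} holds.
\item The subdifferential sum rule \eqref{ssr} holds.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Theorem~\ref{poly} gives (a)$\Rightarrow$(b), and \eqref{fy} gives (b)$\Rightarrow$(c). The function $f$ is l.s.c.\ since its epigraph is closed. Hence (c) yields $\codim(\dom(f))<\infty$ by Theorem~\ref{fun}, and (a) follows from Lemma~\ref{gp}(b). $\h$

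\section{Conjugate Calculus and Lagrange Multipliers}

We now determine which part of Fenchel duality breaks down, and how often. Recall the infimal convolution
\begin{equation}\label{ic}
(f^*\square g^*)(x^*):=\inf\big\{f^*(x_1^*)+g^*(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
\end{equation}
The next theorem shows that there is never a duality gap, whereas dual solutions typically do not exist.

\begin{Theorem}{\bf(generic nonattainment).}\label{dual} Let $f$ be an l.s.c.\ convex function satisfying \eqref{qc}.
\begin{enumerate}
\item We have $(f+g)^*=f^*\square g^*$ on $X^*$.
\item The infimum in \eqref{ic} is attained if and only if $x^*\in G_f$.
\item Suppose that $X$ is a Banach space, that $\dom(f)$ has infinite codimension, and that $\partial f(x)$ has empty interior for each $x\in X$. Then $G_f$ is meager in the norm topology of $X^*$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} (a) The function $\psi:=f^*\square g^*$ is convex. For any fixed $x_0^*\in\dom(f^*)$, Lemma~\ref{smooth} and Proposition~\ref{basic}(a) give
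\begin{equation*}
-\infty<(f+g)^*(x^*)\le\psi(x^*)\le f^*(x_0^*)+\tfrac23\|T^*(x^*-x_0^*)\|^2.
\end{equation*}
The seminorm $\|T^*(\cdot)\|$ is the support function of a compact symmetric convex set, so it is continuous in the Mackey topology $\tau(X^*,X)$. Hence $\psi$ is finite and continuous in this topology. The biconjugate theorem for the pairing of $X^*$ with $X$ yields $\psi=\psi^{**}=(f^{**}+g^{**})^*=(f+g)^*$.

(b) Let $\ox:=Ty_f(x^*)$. By (a), a decomposition $x^*=x_1^*+x_2^*$ attains the infimum exactly when \eqref{fy} holds, that is, when $x_1^*\in\partial f(\ox)$ and $x_2^*\in\partial g(\ox)$. It remains to apply Lemma~\ref{sol}.

(c) The mapping $u:=J^{-1}\circ y_f\colon X^*\to\ell_2$ is norm continuous by \eqref{lip}. By Lemma~\ref{sol}, Proposition~\ref{basic}(b) and \eqref{cube}, the set $G_f$ is the union of the sets
\begin{equation*}
G_{f,C}:=\{x^*\in G_f\;|\;u(x^*)\in Q_C\},\quad C\in\N.
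\end{equation*}
Suppose that one of them is dense in an open ball $U$. Then $\Gamma:=u(U)$ is a connected subset of $Q_C$. Since $T(J(\Gamma))\subset\dom(f)$, the function $\la c,J(\cdot)\ra$ is constant on $\Gamma$ for all $c$ in the infinite-dimensional space $T^*\big((\dom(f)-\dom(f))^\perp\big)$. By Theorem~\ref{rigid}, $\Gamma$ is a singleton, so $Ty_f$ has a constant value $\ox$ on $U$. Therefore
\begin{equation*}
G_{f,C}\cap U\subset\partial f(\ox)+\partial g(\ox).
\end{equation*}
The set on the right is a translate of $\partial f(\ox)$. It is closed and has empty interior, which contradicts the density of $G_{f,C}$ in $U$. Thus every $G_{f,C}$ is nowhere dense. $\h$

Let us apply this to linearly constrained problems. Given a continuous linear operator $A\colon X\to Z$ between Banach spaces, $b\in A(\dom(g))$, and $x^*\in X^*$, consider the problem
\begin{equation}\label{prob}
\mbox{minimize }\;g(x)-\la x^*,x\ra\;\mbox{ subject to }\;Ax=b.
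\end{equation}
It has a unique solution $\ox$ by Lemma~\ref{sol}. A {\em Lagrange multiplier} for \eqref{prob} is an element $z^*\in Z^*$ such that $x^*-A^*z^*\in\partial g(\ox)$.

\begin{Corollary}{\bf(dichotomy for Lagrange multipliers).}\label{mult} Let $X$ be an infinite-dimensional separable Banach space, and let $g$ be given by \eqref{gO}. For every Banach space $Z$, every noninjective continuous linear operator $A\colon X\to Z$, and every $b\in A(\dom(g))$, the following hold:
\begin{enumerate}
\item If $A$ has finite rank, then \eqref{prob} has a Lagrange multiplier for every $x^*\in X^*$.
\item If $A$ has infinite rank, then \eqref{prob} has a Lagrange multiplier only for $x^*$ in a meager subset of $X^*$.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Let $P:=A^{-1}(b)$ and $f:=\delta_P$. For $x\in P$ we have $\partial f(x)=(\ker A)^\perp$, which is a proper closed subspace of $X^*$ containing $A^*(Z^*)$. If $A$ has finite rank, then $P$ is a polyhedron and $(\ker A)^\perp=A^*(Z^*)$, so (a) follows from Theorem~\ref{poly}. Otherwise $P$ has infinite codimension. Every $x^*$ admitting a multiplier belongs to $G_f$, and (b) follows from Theorem~\ref{dual}(c). $\h$

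Note that (b) covers surjective operators $A$, and that it covers every feasible right-hand side, including $b=0$.

\section{The Role of Separability}

In a nonseparable metrizable space, every convex function obeys the calculus rules with many nonpolyhedral subspaces. The proof is a closing-off argument of the kind that is standard in separable reduction; cf.\ \cite{fi}.

\begin{Theorem}\label{sep} Let $X$ be a metrizable LCTV space, and let $g\colon X\to\oR$ be any proper convex function. Every separable linear subspace $X_0\subset X$ lies in a closed separable linear subspace $L$ meeting $\dom(g)$ such that \eqref{csr} and \eqref{ssr} hold for $f=\delta_L$.
\end{Theorem}
{\bf Proof.} Let $q_1\le q_2\le\cdots$ be seminorms generating the topology, and put $p_n:=nq_n$. Then each $x^*\in X^*$ is dominated by some $p_n$. Consider the convex functions
\begin{equation}\label{env}
g_n(x):=\inf_{v\in X}\big\{g(v)+p_n(x-v)\big\}\in[-\infty,\infty).
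\end{equation}
We have $g_n\le g$ and $g_n(x)\le g_n(x')+p_n(x-x')$. Thus $g_n$ is finite and continuous on $X$ as soon as it is finite at one point.

Let $E_0$ be the rational linear span of a countable dense subset of $X_0$ and one point of $\dom(g)$. Given the countable set $E_i$, choose a minimizing sequence in \eqref{env} for each $x\in E_i$ and each $n\in\N$. Let $E_{i+1}$ be the rational linear span of $E_i$ and all these sequences. Put $E:=\bigcup_iE_i$. Then $L:=\overline E$ is a closed separable linear subspace containing $X_0$, and for $x\in E$ the infimum in \eqref{env} may be taken over $v\in E$.

Fix $x^*\in X^*$ with $\alpha:=(\delta_L+g)^*(x^*)<\infty$. Note that $\alpha>-\infty$ since $L$ meets $\dom(g)$. Choose $n$ such that $|\la x^*,\cdot\ra|\le p_n$. For all $x,v\in E$ we get
\begin{equation*}
g(v)+p_n(x-v)\ge\la x^*,v\ra-\alpha+\la x^*,x-v\ra=\la x^*,x\ra-\alpha.
\end{equation*}
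Hence $x^*\le g_n+\alpha$ on $E$. It follows that $g_n$ is finite and continuous, and that the same inequality holds on $L$. The Hahn--Banach theorem with the convex majorant $g_n+\alpha$ provides a linear functional $w^*$ with $w^*=x^*$ on $L$ and $w^*\le g_n+\alpha\le g+\alpha$ on $X$. It is bounded above near the origin and is therefore continuous. Thus $\delta_L^*(x^*-w^*)+g^*(w^*)\le\alpha$, which proves \eqref{csr} and hence \eqref{ssr}. $\h$

We can now give the complete answer to the question of Section~1 for Fr\'echet spaces.

\begin{Theorem}{\bf(characterization of separability).}\label{main} For an infinite-dimensional Fr\'echet space $X$, the following are equivalent:
\begin{enumerate}
\item $X$ is separable.
\item Some nonempty convex subset of $X$ detects polyhedrality.
\item Some proper convex function on $X$ detects polyhedrality.
\end{enumerate}
In this case the set can be chosen compact and symmetric, and the function can be chosen even, with compact sublevel sets and dense domain.
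\end{Theorem}
{\bf Proof.} If $X$ is separable, then it satisfies \eqref{H} by Lemma~\ref{emb}. Assertions (b) and (c), with the additional properties, follow from Theorem~\ref{set}, Corollary~\ref{funiff} and Proposition~\ref{basic}(a).

Let $X$ be nonseparable. Apply Theorem~\ref{sep}, with an infinite-dimensional $X_0$, to an arbitrary proper convex function or to the indicator function of an arbitrary nonempty convex set. The resulting subspace $L$ is an infinite-dimensional generalized polyhedron satisfying the corresponding rule. Being separable, it has infinite codimension, so it is not a polyhedron by Lemma~\ref{gp}. Thus (b) and (c) fail. $\h$

Since $X_0$ can be taken to contain any prescribed point, the failure of (b) in nonseparable spaces persists if $\qri(\Omega)\ne\emp$ and the sets $P$ in Definition~\ref{detect}(a) are required to meet $\qri(\Omega)$.

\end{document}
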